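# Online Submodular Set Cover with Optimal Horizon-Free Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In online submodular set cover, a learner repeatedly orders $n$ items and pays the time its order takes to cover an unknown submodular function. Guillory and Bilmes proved an $\alpha$-regret bound of $n^2\sqrt{T\ln n}$ over $T$ rounds with full information, where $\alpha=4(\ln(1/\epsilon)+2)$ and $\epsilon$ is the smallest non-zero gain. We reduce this bound to $O(n^2/\alpha)$, independent of $T$, using only bandit feedback. The bound holds on every interval of rounds, and the algorithm knows neither $T$ nor $\epsilon$. A matching lower bound holds even with full information and unlimited computation. A second algorithm keeps the optimal order of regret, still with bandit feedback, while lowering the ratio to $(2+\gamma)\ln(1/\epsilon)+O(\gamma^{-2})$ for any fixed $\gamma>0$.

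## 1 Problem

A clinic that orders tests until a diagnosis is certain faces a new ordering problem with every patient. So does a search engine whose users read results until their needs are met. In both cases the cost of an order is the length of the part that gets used, and only that part produces feedback. We ask how much such a system must pay, over its whole lifetime, for not knowing a good order in advance.

We use the model of Guillory and Bilmes [1]. Let $V$ be a set of $n$ items. An *objective* is a monotone submodular function $F$ on $V$ with $F(\emptyset)=0$ and $F(V)\ge1$. A set $C$ *covers* $F$ if $F(C)\ge1$. For a permutation $S$ of $V$, write $S_i$ for the set of its first $i$ items and define the cover time

$$\ell(F,S)\triangleq\min\{i:F(S_i)\ge1\}.$$

(Repeated items are allowed in [1], but they never help.) An oblivious adversary fixes objectives $F^1,F^2,\ldots$, all of whose non-zero marginal gains are at least $\epsilon\in(0,1]$. In round $t$ the learner picks $S^t$ and pays $\ell(F^t,S^t)$. With *full information* it then sees $F^t$. With *bandit feedback*, in the sense of [1], it sees only the values $F^t(S^t_i)$. Our algorithms need these values only up to the cover time.

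The $\alpha$-regret on an interval $\mathcal T$ of consecutive rounds is

$$\mathrm{Reg}_\alpha(\mathcal T)\triangleq\sum_{t\in\mathcal T}\ell(F^t,S^t)-\alpha\min_{S}\sum_{t\in\mathcal T}\ell(F^t,S).$$

The table compares our results with those of [1]. In it, $L=\ln(1/\epsilon)+2$ and $\gamma\in(0,1]$ is arbitrary.

| | Ratio $\alpha$ | Expected $\alpha$-regret | Feedback |
|---|---|---|---|
| [1, Theorem 3] | $4L$ | $n^2\sqrt{T\ln n}$ | full |
| [1] with Exp3 | $4L$ | $O(n^{5/2}\sqrt{T\ln n})$ | bandit |
| Theorem 1 | any $\alpha\ge(1+\gamma)(3L+1)$ | $O(\gamma^{-6}n^2/\alpha)$ | bandit |
| Theorem 2 | any $\alpha\ge(2+\gamma)L+O(\gamma^{-2})$ | $O(\gamma^{-9}n^2/\alpha)$ | bandit |
| Theorem 3 | any $1\le\alpha\le n/4$ | at least $n^2/(64\alpha)$ for some $T$ | full |

In particular, at the ratio of [1] and at every larger ratio up to $n/4$, the best regret bound valid for all horizons is $\Theta(n^2/\alpha)$, and it is the same under both kinds of feedback. All implied constants in this paper are absolute. They are large, and we have not tried to optimize them.

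## 2 Background and Related Work

The offline problem is ranking with submodular valuations. Azar and Gamzu [2] gave a $4(\ln(1/\epsilon)+2)$-approximation that selects items greedily by relative gain. Im et al. [3] treated metric and stochastic versions. Al-Thani et al. [4] proved the ratio $4(1+\ln(1/\eta))$ in a more general adaptive setting, where $\eta$ is the gap between the target and the largest value below it. We know of no published ratio with leading coefficient below 4. Unless P = NP, the coefficient cannot go below 1 [5], and for binary objectives (min-sum set cover) the ratio cannot go below 4 [6].

Guillory and Bilmes [1] run one experts algorithm per position, following Streeter and Golovin [7] and Radlinski et al. [8]. They bound the $\alpha$-regret by $n$ times the sum of the regrets of these $n$ algorithms, and they handle bandit feedback with Exp3 [9]. Later work on adversarial sequences has concentrated on special objectives. Fotakis et al. [10] study generalized min-sum set cover. Gergatsouli and Tzamos [11] study min-sum set cover and Pandora's box, with regret growing as $\sqrt T$ under full information and as $T^{2/3}$ under partial feedback. Agarwal et al. [12] obtain regret growing as $\sqrt{T\log T}$ for covering one known function with independent stochastic items.

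Trading a small multiplicative loss for a smaller additive term is a standard idea in online learning [13, 14], so some horizon-free bound is to be expected. With a constant learning rate, the additive term of an experts algorithm is $O(\ln n)$, and that of a bandit algorithm is $O(n\ln n)$. Inserting these in the reduction of [1] points to bounds of order $n^2\ln n$ and $n^3\ln n$. Our contribution is the optimal order $n^2/\alpha$ under bandit feedback, together with a smaller ratio.

We borrow several ideas. Importance weighting is from [9], and keeping probabilities above a floor in order to track a changing comparator is from [15]. Weighting a gain by its position corresponds to the integration over suffixes in [4]. Our comparison distributions use two kernels from linear programming rounding: the uniform kernel of Bansal et al. [16], and the linear kernel that Bhangale and Zhang [17] use for min latency set cover. Evaluating an item against a random subset of the current solution is in the spirit of the non-oblivious local search of Filmus and Ward [18].

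## 3 Block Analysis

Both algorithms divide the list into geometrically growing blocks and learn one sampling distribution per block. This section analyzes their common part. We start from the relative gain of [2],

$$\delta(F,S,v)\triangleq\begin{cases}\min\left(\frac{F(S+v)-F(S)}{1-F(S)},1\right)&\text{if }F(S)<1,\\0&\text{otherwise.}\end{cases}$$

From now on, $L\ge1$ denotes any real number such that $\sum_i\delta(F^t,S_{i-1},v_i)\le L$ for every $t$ and every order $(v_1,v_2,\ldots)$. The algorithms do not use $L$.

**Lemma 1** ([2]). *(i) We may take $L=\ln(1/\epsilon)+2$. If no objective takes a value in $(1-\eta,1)$, where $0<\eta\le1$, we may take $L=\ln(1/\eta)+1$. (ii) If $F(S)<1\le F(C)$, then $\sum_{v\in C}\delta(F,S,v)\ge1$.*

*Proof.* (i) A step that lowers the residual $1-F$ from $r$ to $r'\ge\epsilon$ has relative gain $1-r'/r\le\ln(r/r')$. Such steps contribute at most $\ln(1/\epsilon)$ in total. The first step ending below $\epsilon$ contributes at most 1, and at most one later step has positive relative gain. For the second claim, use $\eta$ in place of $\epsilon$ and note that the first step ending below $\eta$ covers $F$.

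(ii) Either some term equals 1, or no term is truncated. In the second case submodularity bounds the sum below by $(F(S\cup C)-F(S))/(1-F(S))\ge1$. $\square$

**Sampling a List** Fix an integer $K\ge100$. Put $\lambda=1+K^{-2}$ and $\tau_j=\lambda^j$ for all integers $j$. Let $m$ be least with $\tau_m\ge Kn$, so that $\tau_m\le2Kn$. For $1\le j\le m$, *block* $j$ is the time interval $I_j=(\tau_{j-1},\tau_j]$. Its length is $d_j=\tau_{j-1}/K^2<n/K$.

Block $j$ keeps a distribution $p_j$ on $V$, initially uniform. Its *heavy* items are

$$H_j=\{v:p_j(v)\ge K/d_j\},\qquad\text{so that }|H_j|\le d_j/K.$$

In each round we draw a Poisson process $\Pi$ of *points* $(x,v)$, with intensity $p_j(v)\,dx$ for $x\in I_j$. Equivalently, block $j$ receives a Poisson number of points with mean $d_j$, each with an independent uniform time in $I_j$ and an independent item drawn from $p_j$.

The *standard order* goes through $j=1,\ldots,m$, listing first $H_j$ and then the items of the points in $I_j$ by increasing time. It ends by listing all of $V$ in a fixed order. Deleting repetitions gives a permutation.

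Let $R_j$ be the set listed by the end of block $j$, with $R_0=\emptyset$ and $R_j=V$ for $j>m$. For $x\in I_j$, let $S(x)$ consist of $R_{j-1}$, $H_j$, and the items of the points of $I_j$ strictly before $x$. Put $S(x)=\emptyset$ for $x\le1$. For the objective $F$ of the round, define

$$J\triangleq\max\{j\ge0:F(R_j)<1\}\le m.$$

**Updating the Distributions** After the round, each point receives a non-negative *credit*. The order played and the credits may depend on $\Pi$, on the past, and on independent randomness. We call the rule *$g$-admissible* if it has three properties:

1. A point of $I_j$ receives at most $G_j\triangleq g\sqrt{\tau_j\tau_m}$.
2. $H_j$ is listed before every point of $I_j$.
3. A point receives positive credit only if it is the first occurrence of its item in the list.

Let $a_j(v)$ be the total credit of the points in $I_j$ with item $v$. Admissibility gives $a_j(v)\le G_j$ for all $v$, and $a_j(v)=0$ for $v\in H_j$. The update is

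$$y_j(v)=\frac{a_j(v)}{K^2nG_j\,p_j(v)},\qquad p_j(v)\leftarrow\max\left\{\frac1{Kn},\ \frac{p_j(v)(1+y_j(v))}{Z_j}\right\},\tag{1}$$

where $Z_j\ge1$ makes the new values sum to 1. Such a $Z_j$ exists, since the sum is continuous in $Z_j$, is at least 1 at $Z_j=1$, and tends to $1/K$.

Heavy items earn nothing, so no probability grows much beyond $K/d_j$. This replaces the usual factor $\ln n$ by a logarithm of $n/d_j$, which is small in the long blocks where mistakes are expensive. We use superscripts for rounds.

**Lemma 2.** *For every interval $\mathcal T$, block $j$, and item $v$, on every run,*

$$\sum_{t\in\mathcal T}\frac{a_j^t(v)}{p_j^t(v)}\le(1-1/K)^{-2}\left(\sum_{t\in\mathcal T}\sum_{v'\in V}a_j^t(v')+K^2nG_j\ln\frac{2K^2n}{d_j}\right).$$

*Proof.* Drop the index $j$ from $p$, $y$ and $Z$. Since $p(v)\ge1/(Kn)$, we have $0\le y(v)\le1/K$. We also have $p(v)\le2K/d_j$ at all times: this holds initially, a heavy item's probability cannot increase, and any other probability grows by a factor of at most $1+1/K$.

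Consider one update from $p$ to $p'$, and let $Q=\{v':p'(v')>1/(Kn)\}$. Then

$$p'(Q)=1-\frac{|V\setminus Q|}{Kn}\ge\max\{p(Q),\,1-1/K\},\qquad Z\,p'(Q)=p(Q)+\sum_{v'\in Q}p(v')y(v').$$

Hence $Z\le1+(1-1/K)^{-1}\sum_{v'}p(v')y(v')$. It follows that

$$\ln\frac{p'(v)}{p(v)}\ge\ln(1+y(v))-\ln Z\ge(1-1/K)\,y(v)-(1-1/K)^{-1}\sum_{v'}p(v')y(v').$$

Summed over $\mathcal T$, the left side telescopes to at most $\ln(2K^2n/d_j)$. Rearranging and multiplying by $K^2nG_j$ gives the claim. $\square$

We next interpret the left side of Lemma 2. Let $\psi^t(x,v)$ be the credit that an extra point $(x,v)$ would receive if it were added to $\Pi^t$, with all other randomness unchanged. For fixed weights $u_j:V\to[0,\infty)$ define

$$U^t\triangleq\sum_{j=1}^m\sum_{v}u_j(v)\int_{I_j}\psi^t(x,v)\,dx,\qquad A^t\triangleq\sum_{j=1}^m\sum_va_j^t(v).$$

Thus $A^t$ is the credit actually paid, and $U^t$ is the credit available to a comparison strategy that samples according to $u$.

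**Lemma 3.** *If the credit rule is $g$-admissible and $\sum_vu_j(v)\le\mu$ for every $j$, then*

$$\mathbb E\sum_{t\in\mathcal T}U^t\le\mu(1-1/K)^{-2}\Big(\mathbb E\sum_{t\in\mathcal T}A^t+B\Big),\qquad\text{where }B=O(g\,n^2K^5\ln K).$$

*Proof.* The Mecke equation [19, Theorem 4.1] states that a Poisson process with finite intensity measure $\nu$ satisfies

$$\mathbb E\sum_{\omega\in\Pi}\varphi(\omega,\Pi)=\int\mathbb E\,\varphi(\omega,\Pi+\omega)\,\nu(d\omega)$$

for every measurable $\varphi\ge0$. Conditionally on the past, it gives

$$\mathbb E\big[a_j^t(v)/p_j^t(v)\big]=\mathbb E\int_{I_j}\psi^t(x,v)\,dx.$$

Multiply Lemma 2 by $u_j(v)$, sum over $j$ and $v$, and take expectations. This proves the inequality with $B=K^2n\sum_jG_j\ln(2K^4n/\tau_{j-1})$. Substituting $j=m-i$ and using $Kn\le\tau_m\le2Kn$,

$$B\le2gK^3n^2\sum_{i\ge0}\lambda^{-i/2}\big(\ln(2K^3)+(i+1)\ln\lambda\big)=O(g\,n^2K^5\ln K).\qquad\square$$

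The last lemma of this section converts time into loss.

**Lemma 4.** *Fix an integer $D\ge1$. Suppose that whenever $J<m$, the list has a covering prefix made only of entries from blocks numbered at most $J+D$. Then*

$$\mathbb E\,\ell(F,S)\le\big((1+1/K)\lambda^D+1/K\big)\,\mathbb E\,\tau_J.$$

*The standard order has $D=1$, for which the factor is at most $1+3/K$.*

*Proof.* Condition on the past. Let $N_i$ count the heavy items and points of block $i$, so that $\mathbb EN_i\le(1+1/K)d_i$. We have

$$\ell(F,S)\le\sum_{i=1}^mN_i\,\mathbf 1[J\ge i-D]+n\,\mathbf 1[J=m].$$

The event $J\ge i-D$ depends only on blocks before $i$, so it is independent of $N_i$. The claim follows from $\sum_{i\le J+D}d_i\le\lambda^D\tau_J$ and $n\le\tau_m/K$. $\square$

## 4 Online Analysis

It remains to choose the credits. We want a comparison strategy whose available credit $U^t$ exceeds $A^t$ whenever our cover time is much larger than that of the best permutation. Lemma 3 then limits how often this can happen.

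Throughout this section, fix an interval $\mathcal T$ and a permutation $S^*=(v_1^*,\ldots,v_n^*)$ that is optimal on it. Write $\mathrm{OPT}=\sum_{t\in\mathcal T}\ell(F^t,S^*)$. Sums over $t$ range over $\mathcal T$. Within one round we drop the superscript and put $c=\ell(F,S^*)$ and $C=S^*_c$.

### 4.1 Discounted Credit

The first rule pays a point its relative gain times its time, with a weight that falls from 2 to 1 as the round progresses. The weight falls at a rate set by the largest total relative gain seen in earlier rounds.

---

**Algorithm 1** Discounted Credit

**Input:** Integer $K\ge100$

Set $h\leftarrow1$, $g\leftarrow2$, and make every $p_j$ uniform. In each round:

1. Draw $\Pi$ and play the standard order.
2. Let $z(x)$ be the sum of $\delta(F,S(x'),v)$ over the points $(x',v)$ with $x'<x$. Let $z_\infty$ be the sum over all points.
3. Put $w(x)=\max\{1,\,2-z(x)/h\}$. Give each point $(x,v)$ the credit $x\,w(x)\,\delta(F,S(x),v)$.
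4. Apply (1) to every block, and set $h\leftarrow\max\{h,z_\infty\}$.

---

This rule is 2-admissible and uses only bandit feedback.

**Theorem 1.** *For every interval $\mathcal T$ and every $\alpha\ge(1+7/K)(3L+1)$, Algorithm 1 has*

$$\mathbb E[\mathrm{Reg}_\alpha(\mathcal T)]=O(K^6n^2/\alpha).$$

*In particular, $K=100$ gives regret $O(n^2/\alpha)$ for every $\alpha\ge3.21\ln(1/\epsilon)+7.49$, which includes $\alpha=4(\ln(1/\epsilon)+2)$.*

*Proof.* All losses lie in $[1,n]$, so we may assume $\alpha\le n$. Increasing $L$ if necessary, assume $\alpha=(1+7/K)(3L+1)$. Put $b=(3L+1)/2$. In each round let

$$\Theta=\sup\{x\le\tau_m:F(S(x))<1\},\qquad X=\int_0^\Theta(w(x)-1)\,dx.$$

Then $\tau_J\le\Theta$ and $0\le X\le\Theta$. Note also that $1\le h\le L$ throughout.

We first bound the credit paid. Suppose a point of relative gain $\delta$ moves the weight from $w$ to $w'$. Write $\delta=h(w-w')+e$. Then $e\ge0$, and the values $e$ of the round sum to $\Delta=\max\{z_\infty-h,0\}$. Since $h(w-w')\le\delta\le1$,

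$$w\delta\le\frac h2(w^2-w'^2)+\frac h2(w-w')^2+2e\le\frac h2(w^2-w'^2)+\frac12(w-w')+2e.$$

The sum of $w\delta$ over the points at times at least $x$ is therefore at most

$$\frac h2\big(w(x)^2-1\big)+\frac12\big(w(x)-1\big)+2\Delta\le b\,(w(x)-1)+2\Delta.$$

Only points at times at most $\Theta$ have positive relative gain. Integrating over $x\in[0,\Theta]$ counts each of them with weight equal to its time, so

$$A\le bX+2\Delta\tau_m.\tag{2}$$

We next bound the credit available. Let $u_j$ equal $b/\tau_{j-1}$ on the first $\min\{n,\lfloor\tau_j/b\rfloor\}$ items of $S^*$, and zero elsewhere. Its total mass is at most $\lambda$. If $x\in I_j$ and $bc\le x<\Theta$, then $x\,u_j(v)\ge b$ for every $v\in C$. Lemma 1(ii) gives

$$\sum_vu_j(v)\psi(x,v)\ge b\,w(x)\sum_{v\in C}\delta(F,S(x),v)\ge b\,w(x).$$

Every $x\in[bc,\Theta)$ lies in some block because $bc>1$. Using $w\le2$,

$$U\ge b\int_{\min\{bc,\Theta\}}^{\Theta}w(x)\,dx\ge b(X+\Theta)-2b^2c.\tag{3}$$

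Now apply Lemma 3, whose factor is $\lambda(1-1/K)^{-2}\le1+3/K$. The values $\Delta^t=h^{t+1}-h^t$ sum to at most $L$. Substituting (2) and (3), and using $X\le\Theta$,

$$(1-3/K)\,\mathbb E\sum_t\Theta^t\le2b\,\mathrm{OPT}+\frac{2(2L\tau_m+B)}b.$$

By Lemma 4 the expected total loss is at most $(1+3/K)\,\mathbb E\sum_t\Theta^t$. Since $(1+3/K)/(1-3/K)\le1+7/K$, it is at most

$$\alpha\,\mathrm{OPT}+O(Kn+K^6n^2/\alpha).$$

The term $Kn$ is absorbed because $\alpha\le n$. $\square$

### 4.2 Shuffled Windows

To reduce the coefficient of $L$ to nearly 2, we reward a point in proportion to the cover time of the whole list. We also measure its gain against a random subset of the items listed before coverage. Both changes conflict with bandit feedback.

First, a random subset is not a prefix. We make it one by occasionally shuffling a window of consecutive blocks. Second, inserting a useful item can shorten the cover time and so reduce that item's own reward. We compensate with a separate credit for the point that completes coverage.

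Let $W$ be least with $\lambda^W\ge K$. For $W\le j\le m$, *window* $j$ consists of blocks $j-W+1,\ldots,j$, so it contains all times in $(\tau_j/K,\tau_j]$. The *label* of a point $(x,v)$ in block $i$ is $(x-\tau_{i-1})/d_i\in(0,1]$.

To *shuffle* window $j$, list the heavy items of all its blocks, and then all its points by increasing label. The rest of the standard order is unchanged, so $R_i$ is still a prefix for $i\le j-W$ and for $i\ge j$. Let $M_j(\theta)\subseteq R_j$ be the set of all items that precede label $\theta$ in the resulting list. Finally, put

$$\pi_j=\frac{\sqrt{\tau_j/\tau_m}}{3K^4}\quad(W\le j\le m),\qquad\pi_0=1-\sum_{j=W}^m\pi_j.$$

Since $\sum_{i\ge0}\lambda^{-i/2}\le3K^2$, we have $\pi_0\ge1-K^{-2}$.

---

**Algorithm 2** Shuffled Windows

**Input:** Integer $K\ge100$

Set $g\leftarrow3K^{7/2}$ and make every $p_j$ uniform. In each round:

1. Draw $\Pi$. Independently draw $j\in\{0,W,\ldots,m\}$ with probability $\pi_j$.
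2. If $j=0$, play the standard order. A point $(x,v)$ in block $i$ receives $2K^2\tau_i/\pi_0$ if $F(S(x))<1\le F(S(x)+v)$.
3. If $j>0$, play the order with window $j$ shuffled. If $F(R_j)<1\le F(R_{j+K})$, a point of the window with item $v$ and label $\theta$ receives $\tau_j\,\delta(F,M_j(\theta),v)/(K\pi_j)$.
4. All other credits are zero. Apply (1) to every block.

---

Every set used to compute a credit is a prefix of the list played, so bandit feedback suffices. For a point in block $i$, the credit in step 2 is at most $3K^2\tau_i$. The credit in step 3 is at most $3K^3\sqrt{\tau_j\tau_m}\le G_i$, because $\tau_j<K\tau_i$. The other two conditions for $g$-admissibility are immediate.

**Theorem 2.** *For every interval $\mathcal T$ and every $\alpha\ge(1+25/K)(2L+6K^2)$, Algorithm 2 has*

$$\mathbb E[\mathrm{Reg}_\alpha(\mathcal T)]=O(K^9n^2/\alpha).$$

*Proof.* Put $b=L+3K^2$. Increasing $L$ if necessary, assume $\alpha=(1+25/K)\,2b$. The sets $R_j$, $S(x)$, $M_j(\theta)$ and the index $J$ do not depend on the index drawn in step 1. A bar will denote the average over that index, with $\Pi$ and the past fixed.

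*The loss.* When a given window $j$ is shuffled, Lemma 4 applies with $D=W$. Indeed, either $R_{J+1}$ is a prefix, or block $J+1$ lies in the window, in which case $j\le J+W$ and the prefix $R_j$ covers $F$. As $\lambda^W<\lambda K$, the factor in Lemma 4 is at most $2K$. Shuffling occurs with probability at most $K^{-2}$, so

$$\mathbb E\,\ell(F,S)\le(1+5/K)\,\mathbb E\,\tau_J.\tag{4}$$

*The credit paid.* Step 2 pays at most one point, which lies in block $J+1$. Step 3 pays only if $J-K<j\le J$, and the relative gains in a shuffled window sum to at most $L$. Hence

$$\bar A\le2K^2\tau_{J+1}+L\tau_J\le b\,\tau_J.\tag{5}$$

*The comparison weights.* For $x,\sigma>0$ define

$$f(x,\sigma)=\Big(\frac{2b^2\sigma}{x^2}+\frac b{Kx}\Big)\mathbf 1\Big[\sigma\le\frac xb\Big]+\frac{3b}x\,\mathbf 1\Big[\sigma\le\frac{2x}{Kb}\Big],$$

and let

$$u_i(v_s^*)=\frac1{d_i}\int_{I_i}\int_{s-1}^sf(x,\sigma)\,d\sigma\,dx.$$

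Since $\int_0^\infty f(x,\sigma)\,d\sigma=1+7/K$, each $u_i$ has mass at most $1+7/K$.

Suppose $j<m$ and $\tau_j\ge bc$. Then $\tau_j\ge K$, so $j\ge W$ and window $j$ exists. We claim that every $v\in C$ satisfies

$$\sum_{i=j-W+1}^{j}d_iu_i(v)\ge2b\Big(1-\frac{bc}{\tau_j}\Big),\qquad u_{j+1}(v)\ge\frac b{K\tau_{j+1}}.\tag{6}$$

For the first inequality it is enough to bound $\int_{\tau_j/K}^{\tau_j}f(x,\sigma)\,dx$ for each $\sigma\in(0,c]$. If $b\sigma\ge\tau_j/K$, the term $2b^2\sigma/x^2$ is present on $[b\sigma,\tau_j]$ and contributes $2b(1-b\sigma/\tau_j)\ge2b(1-bc/\tau_j)$. Otherwise the term $3b/x$ is present on $[\tau_j/2,\tau_j]$ and contributes $3b\ln2>2b$. The second inequality holds because the term $b/(Kx)$ is present for all $x\in I_{j+1}$ and $\sigma\le c$.

*The credit available.* Add a point $(x,v)$ with label $\theta$ to block $i$. This changes $R_j$ to $R_j+v$ for every $j\ge i$, so

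$$\begin{aligned}\bar\psi(x,v)={}&2K^2\tau_i\,\mathbf 1\big[F(S(x))<1\le F(S(x)+v)\big]\\&+\sum_{j}\frac{\tau_j}K\,\mathbf 1\big[F(R_j+v)<1\le F(R_{j+K}+v)\big]\,\delta(F,M_j(\theta),v).\end{aligned}$$

The sum is over the windows $j$ containing block $i$, and all sets refer to the original process $\Pi$. Accordingly, $\bar U$ is a sum of non-negative terms: one *completion term* for each block and one *window term* for each window.

Fix $j$ with $J-K<j<J$ and $\tau_j\ge bc$. Then $R_{j+1}$ does not cover $F$, while $R_{j+K}$ does. There are two cases.

In the first case, $F(R_j+v)<1$ for every $v\in C$. The indicator for window $j$ then equals 1 for all these items. By (6) and Lemma 1(ii), the term of window $j$ is at least

$$\frac{\tau_j}K\int_0^1\sum_{v\in C}\Big(\sum_{i=j-W+1}^jd_iu_i(v)\Big)\delta(F,M_j(\theta),v)\,d\theta\ge\frac{2b}K(\tau_j-bc).$$

In the second case, $F(R_j+v)\ge1$ for some $v\in C$. For every $x\in I_{j+1}$ we have $R_j\subseteq S(x)\subseteq R_{j+1}$, so an added point $(x,v)$ completes coverage. By (6) and $d_{j+1}=\tau_j/K^2$, the completion term of block $j+1$ is at least

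$$u_{j+1}(v)\,d_{j+1}\cdot2K^2\tau_{j+1}\ge\frac{2b}K\,\tau_j.$$

In both cases index $j$ contributes at least $(2b/K)(\tau_j-bc)$, and different indices use different terms. For indices with $\tau_j<bc$ this expression is negative, so including them preserves the lower bound. Using $\lambda^{-K}\ge1-1/K$,

$$\bar U\ge\frac{2b}K\sum_{j=J-K+1}^{J-1}(\tau_j-bc)\ge2b(1-2/K)\,\tau_J-2b^2c.\tag{7}$$

*Combining the bounds.* Let $Y=\mathbb E\sum_t\tau_{J^t}$. The factor in Lemma 3 is $(1+7/K)(1-1/K)^{-2}\le1+10/K$, and $B=O(K^9n^2)$. By (5) and (7),

$$2b(1-2/K)\,Y-2b^2\,\mathrm{OPT}\le(1+10/K)(bY+B).$$

Hence $(1-14/K)\,Y\le2b\,\mathrm{OPT}+2B/b$. Since $(1+5/K)/(1-14/K)\le1+25/K$, inequality (4) bounds the expected total loss by $\alpha\,\mathrm{OPT}+O(K^9n^2/\alpha)$. $\square$

Taking $K=\lceil100/\gamma\rceil$ in Theorems 1 and 2 gives the bounds in Section 1. We record some further consequences.

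**Binary Objectives** For min-sum set cover we may take $L=1$. Theorem 1 then gives ratio $4+\gamma$ with regret $O(n^2)$ for every fixed $\gamma>0$, when the learner sees only which item completed coverage. The ratio is arbitrarily close to the hardness threshold of [6].

**Changing Comparators** Suppose the comparator may split the rounds into $s$ intervals and use a different permutation on each. Adding the guarantees for these intervals gives regret $O(sn^2/\alpha)$ for fixed $K$. The algorithms need not know $s$ or the intervals.

**Several Objectives in a Round** Suppose each round has $q$ objectives, each with its own bandit feedback. Compute the credits for each objective on the same list and pay their average. In Algorithm 1, update $h$ using the largest $z_\infty$. Averaging preserves admissibility and each per-round inequality above. Both theorems therefore hold for the average cover time, and the regret for the sum of cover times is $O(qn^2/\alpha)$ for fixed $K$.

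**Running Time** There are $O(K^2\ln(Kn))$ blocks, and each $Z_j$ can be found by sorting. For fixed $K$, a round takes $O(n\ln^2n)$ arithmetic operations in expectation.

## 5 Lower Bound

A simple example shows that the additive term cannot be improved. The learner pays about $n/2$ the first time an item is needed, while the comparator has already placed that item near the front.

**Theorem 3.** *Let $1\le\alpha\le n/4$ and $T=\lfloor n/(4\alpha)\rfloor$. For every randomized algorithm, even one with full information and unlimited computation, there are $T$ binary objectives on which*

$$\mathbb E[\mathrm{Reg}_\alpha(\{1,\ldots,T\})]\ge\frac{n^2}{64\alpha}.$$

*Proof.* Draw a uniformly random permutation $(v_1,\ldots,v_n)$ and let $F^t(S)=\mathbf 1[v_t\in S]$. This permutation pays $t$ in round $t$. Given the past, $v_t$ is uniform over $n-t+1$ items, so its expected position in the learner's list is at least $(n-t+2)/2$. For $t\le T$,

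$$\frac{n-t+2}2-\alpha t\ge\frac n2-\frac n8-\frac n4=\frac n8.$$

As $T\ge n/(8\alpha)$, the regret averaged over the permutation is at least $n^2/(64\alpha)$. Some fixed permutation attains this value or more. $\square$

All non-zero gains in this example equal 1, so it is a valid instance for every $\epsilon\le1$. Concatenating $s$ independent copies shows that the bound for changing comparators is also tight. Using $q$ identical objectives per round does the same for several objectives.

## 6 Open Problems

Our bounds have the optimal dependence on $n$ and $\alpha$, but the powers of $1/\gamma$ are surely not optimal, and we have not tested the algorithms in practice. We prove no lower bound matching the coefficient 2 in Theorem 2. Our analysis also assumes an oblivious adversary. It would be interesting to know whether regret $O(n^2/\alpha)$ is possible with high probability against an adaptive one, without an extra logarithm.
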